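# LOWER BOUNDS FOR PRIMAL-DUAL STEEPEST DESCENT WITH ARBITRARY STEP LENGTHS, MEMORY AND RESTARTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu proved that primal-dual steepest descent solves a strongly convex-concave minimax problem with coupling ratio at most $\sigma\ge1$ to relative accuracy $\varepsilon$ in $O(\sigma\log(1/\varepsilon))$ iterations. The algorithm moves each iterate toward its double best response, and may restart either side from a best response to the other. We show that no choice of step lengths, memory or restart rule lowers the exponent of $\sigma$. Every method that forms feasible affine combinations of iterates and their double responses, and restarts from single best responses, needs $\sigma^{1-o(1)}\log(1/\varepsilon)$ iterations in the worst case, for $\varepsilon\le1/32$ and $\sigma\to\infty$. This holds for extended linear-quadratic programs of sufficiently high dimension, even if the coefficients are chosen with full knowledge of the problem and restarts are free. For general $C^2$ saddle functions and deterministic methods that query only the primal double response, the order $\sigma\log(1/\varepsilon)$ is exact. By contrast, $O(\sqrt\sigma\log(1/\varepsilon))$ iterations suffice if single best responses may be averaged.

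**Keywords.** Minimax problem, primal-dual steepest descent, extended linear-quadratic programming, generalized conditional gradient, lower complexity bound.

## 1. Introduction.

Let $L(u,v)$ be a $C^2$ function on a neighborhood of $U\times V$, where $U$ and $V$ are nonempty closed convex subsets of Euclidean spaces. Suppose that on $U\times V$

$$\nabla^2_{uu}L\succeq\lambda_U I,\qquad -\nabla^2_{vv}L\succeq\lambda_V I,\qquad \|\nabla^2_{uv}L\|\le M,\qquad \frac{M^2}{\lambda_U\lambda_V}\le\sigma, \tag{1.1}$$

with $\lambda_U,\lambda_V>0$. Then $L$ has a unique saddle point $(\bar u,\bar v)$. The objective functions and best responses are

$$f(u)=\max_{v\in V}L(u,v),\quad F(u)=\operatorname*{argmax}_{v\in V}L(u,v),$$
$$g(v)=\min_{u\in U}L(u,v),\quad G(v)=\operatorname*{argmin}_{u\in U}L(u,v).$$

We call $T(u)=G(F(u))$ and $T(v)=F(G(v))$ the *double responses*. The *errors* are $e(u)=f(u)-f(\bar u)$ and $e(v)=g(\bar v)-g(v)$, and their sum is the duality gap.

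An important special case is extended linear-quadratic programming (ELQP). We need it only in the form

$$L(u,v)=p{\cdot}u+\tfrac12\|u\|^2+q{\cdot}v-\tfrac12\|v\|^2-v{\cdot}Ru,\qquad U,V\text{ polyhedral},\quad \|R\|^2\le\sigma. \tag{1.2}$$

The primal-dual steepest descent algorithm (PDSD) was introduced for ELQP by Zhu and Rockafellar [2] and extended to (1.1) by Zhu [1]. It searches along $[u,T(u)]$ and $[v,T(v)]$. It then replaces either result by a best response to a point of the other side if that response is better. Its basic estimate is the following.

**Theorem 1.1** [1, Lemma 3.1 and Theorem 3.3] (rate of PDSD). *Assume (1.1) with $\sigma\ge\frac12$, and let $\alpha=1/(2\sigma)$. For every $z$ in $U$ or in $V$,*

$$e\big((1-\alpha)z+\alpha T(z)\big)\le\big(1-1/(4\sigma)\big)\,e(z).$$

*Each iteration of PDSD with perfect line search multiplies the duality gap by at most the same factor.*

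It is natural to hope that momentum, conjugate directions or better restarts would replace $\sigma$ by $\sqrt\sigma$. Indeed, if $U$ is the whole space in (1.2), then $T(u)=u-\nabla f(u)$, and Nesterov's method can be written in terms of $T$. We prove that in the presence of constraints no such modification lowers the exponent of $\sigma$.

When the coupling is bilinear, each half of PDSD is the generalized conditional gradient method; see Bach [3]. The factor $1-1/(4\sigma)$ reappears in work of R. Zhao and Q. Zhu [4]. Chen and Xu [5] recently added momentum to the iteration with $T$. Under regularity assumptions they obtain an accelerated rate near a nondegenerate solution and an unaccelerated rate globally. Global acceleration is available when $G$ is applied to *averages* of values of $F$, by the ideas of Lan and Zhou [6] and Abernethy et al. [7].

The best lower bound we know for methods with arbitrary memory has order $\sqrt\sigma\log(1/\varepsilon)$ and comes from unconstrained quadratic problems; see Zhang, Hong and Zhang [8]. Acceleration has been ruled out in some neighboring settings. Dragomir et al. [9] do so for Bregman methods under relative smoothness, a hypothesis that puts no bound on $\sigma$. Pokutta [10] does so for the fully corrective Frank–Wolfe method on strongly convex sets, and Garber [11] for weak proximal oracles. We use the classical devices of Nemirovsky and Yudin [12]: coordinates that are revealed in sequence, Chebyshev polynomials and resisting oracles.

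In Section 2 we define the class of methods and show that frequent restarts are harmful. In Section 3 we construct a game of flows and tolls that delays double responses. In Section 4 we link copies of this game to obtain the bound $\sigma^{1-o(1)}\log(1/\varepsilon)$ for ELQP (Theorem 4.4). In Section 5 we remove the $o(1)$ for nonlinear couplings and methods without restarts (Theorem 5.3). The dimension of each example depends on $\sigma$ and on the number of iterations.

## 2. Methods Based on Double Responses.

Instead of specifying an algorithm, we describe all the points it could produce.

**Definition 2.1** (reachable points). Let $\mathcal A\subset U$. A *step* replaces $\mathcal A$ by

$$U\cap\operatorname{aff}\big(\mathcal A\cup T(\mathcal A)\big).$$

A *restart* replaces $\mathcal A$ by $\{F(u)\}$ for some $u\in\mathcal A$. For subsets of $V$, the definitions are the same with $V$ and $G$ in place of $U$ and $F$. Given $(u^0,v^0)\in U\times V$, a point is *$N$-reachable* if it lies in a set obtained from $\{u^0\}$ or $\{v^0\}$ by at most $N$ steps and any finite number of restarts, in any order.

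By induction, the $N$th iterates of all six variants of PDSD in [1] are $N$-reachable: the line search is a step, and an accepted forward or backward feedback is a restart. The definition also covers momentum, conjugate directions and exact optimization over all points found since the last restart, as long as the points are feasible. It allows unlimited parallel evaluations of $T$ in a step, and places no restriction on how coefficients are chosen.

Restarts are free in this definition, but a simple problem penalizes their frequent use.

**Proposition 2.2** (cost of restarts). *Let $\sigma\ge20$, $N\ge1$ and $e_0>0$. There is a problem (1.2), with starting points satisfying $e(u^0)=e(v^0)=e_0$, in which every point $z$ reached by at most $N$ steps and $r\ge8N/\sqrt\sigma$ restarts has $e(z)\ge e_0$.*

**Proof.** Let $\lambda_0,\dots,\lambda_N$ be the extremal points of the Chebyshev polynomial of degree $N$ on $[4,\sigma]$, and let $\varphi_k$ be the Lagrange basis at these points. The numbers $\varphi_k(-1)$ alternate in sign. Interpolating the Chebyshev polynomial therefore gives

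$$C:=\sum_k|\varphi_k(-1)|=\cosh\Big(N\operatorname{arcosh}\frac{\sigma+6}{\sigma-4}\Big)\le \exp(5N/\sqrt\sigma).$$

Put $\pi_k=|\varphi_k(-1)|/C$. If $\deg P\le N$ and $P(-1)=1$, then $1\le C\sum\pi_k|P(\lambda_k)|$, and so $\sum\pi_kP(\lambda_k)^2\ge C^{-2}$.

Take $U=V=\mathbb R^{N+1}$, $p=q=0$ and $R=\operatorname{diag}(\sqrt{\lambda_k})$. Then $F=-R$, $G=R$, $T=-R^2$, and $e(z)=\frac12\sum(1+\lambda_k)z_k^2$ on both sides. Choose $u^0=v^0$ with $\frac12(1+\lambda_k)(u_k^0)^2=\pi_ke_0$. By induction on the operations, $z=\pm R^rP(R^2)u^0$ with $\deg P\le N$ and $P(-1)=1$. Hence

$$e(z)=e_0\sum_k\pi_k\lambda_k^rP(\lambda_k)^2\ge 4^r\exp(-10N/\sqrt\sigma)\,e_0\ge e_0.\qquad\square$$

Definition 2.1 does not allow a single best response to be averaged with the current iterate. That operation is enough to accelerate. The next proposition is an instance of the extrapolation technique of [6, 7], and is included only for comparison.

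**Proposition 2.3** (acceleration outside the class). *Assume (1.1), and let $\alpha\in(0,1]$ solve $\sigma\alpha^2=1-\alpha$. For $(u,v)\in U\times V$, put*

$$\tilde u=(1-\alpha)u+\alpha G(v),\qquad v^+=(1-\alpha)v+\alpha F(\tilde u),\qquad u^+=(1-\alpha)u+\alpha G(v^+).$$

*Then $f(u^+)-g(v^+)\le(1-\alpha)\big(f(u)-g(v)\big)$.*

**Proof.** Let $y=F(\tilde u)$, $x=G(v^+)$ and $d=\|x-G(v)\|$, so that $\|u^+-\tilde u\|=\alpha d$. For $v'\in V$, (1.1) gives

$$L(u^+,v')-L(u^+,y)\le M\alpha d\|v'-y\|-\tfrac12\lambda_V\|v'-y\|^2\le\tfrac12\sigma\alpha^2\lambda_Ud^2.$$

Convexity and concavity now yield

$$f(u^+)\le(1-\alpha)f(u)+\alpha L(x,y)+\tfrac12\sigma\alpha^2\lambda_Ud^2,$$
$$g(v^+)=L(x,v^+)\ge(1-\alpha)\big(g(v)+\tfrac12\lambda_Ud^2\big)+\alpha L(x,y).$$

Subtract the second inequality from the first. $\square$

## 3. Flows and Tolls on a Tree.

In the game of this section, one player sends a flow down a tree and the other levies tolls subject to a budget. Deeper tolls use less of the budget. As a result, a toll stays at zero as long as a comparable amount of flow can be taxed one level further down. This comparison requires a saturated node. Best responses contain such nodes, while averages of best responses need not.

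Throughout Sections 3 and 4, $\sigma$ exceeds a sufficiently large absolute constant. Set

$$\ell=\lceil\log_2\sigma\rceil,\quad \Lambda=8(\ell+1),\quad \Delta=\sqrt\sigma/\Lambda^2,\quad A=\Delta^2,\quad \rho=1-\Lambda/\Delta. \tag{3.1}$$

Let $D$ be the largest integer with $\Delta^{2^{-D}}\ge\Lambda$, and define

$$\Delta_d=\Delta^{2^{d-D}}\ \ (0\le d\le D),\qquad K_d=\lfloor2\Delta_{d-1}/\Lambda\rfloor\ \ (1\le d\le D),\qquad K_{D+1}=1.$$

For large $\sigma$ we have $D\ge1$, $\rho^5\ge\frac23$ and $4K_d\le4\Delta<2^\ell$. Moreover, for $1\le d\le D$,

$$\Lambda\le\Delta_0<\Lambda^2,\quad 2^D\le\ell,\quad K_d\ge\Delta_{d-1}/\Lambda,\quad K_d(\ell+1)\Delta_{d-1}\le\Delta_d/4. \tag{3.2}$$

**The tree.** The root $o$ has height $D+1$ and capacity $W_o=1$. A node $\beta$ of height $h(\beta)=d\ge1$ has children

$$(\beta,s,i),\qquad 1\le s\le K_d,\quad 0\le i\le\ell,$$

of height $d-1$ and capacity $2^{-i}W_\beta$. Their *rewards* are

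$$c_{(\beta,s,i)}=\begin{cases}\Delta_{d-1}\big((K_d-s)(\ell+1)+i+1\big)&\text{if }\beta\ne o,\\ \Delta\,(i-\ell-1)&\text{if }\beta=o.\end{cases}$$

Thus siblings are ranked by smaller $s$ first and then by larger $i$, and their rewards differ by at least $\Delta_{d-1}$. By (3.2), the rewards along a downward path strictly below a node $\gamma\ne o$ add up to at most

$$\sum_{d=1}^{h(\gamma)}\Delta_d/4\le\Delta_{h(\gamma)}/2. \tag{3.3}$$

A *gate* is a pair $(\beta,s)$ with $1\le h(\beta)\le D$ and $1\le s\le K_{h(\beta)}$. A path passes this gate if it visits one of the nodes $(\beta,s,i)$.

**Flows and tolls.** A *flow* is a vector $x=(x_\beta)_{\beta\ne o}$ such that

- $0\le x_\beta\le W_\beta$;
- the entries at the children of each $\beta\ne o$ add up to at most $x_\beta$;
- its value $w(x):=\sum_ix_{(o,1,i)}$ is at most 1.

The *traffic* at a gate is $X_{\beta,s}(x)=\sum_ix_{(\beta,s,i)}$. A *toll vector* $t\ge0$ has one entry for each gate. The toll at the node $(\beta,s,i)$ means $t_{\beta,s}$, or zero if $\beta=o$.

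Let $\operatorname{load}(t)$ be the maximum, over all paths from the root to a leaf, of the sum of $8^{h(\beta)-D-1}t_{\beta,s}$ over the gates passed. Define the polytope

$$Z=\{(x,t)\mid x\text{ is a flow},\ t\ge0,\ Aw(x)+\operatorname{load}(t)\le2A\}.$$

On $Z$ every toll is at most $S:=2\cdot8^DA$. Put

$$a(x)=\sum_{\beta\ne o}\Big(c_\beta x_\beta-\frac{\Delta_{h(\beta)}}{8W_\beta}x_\beta^2\Big),\qquad b(t)=\sum_{(\beta,s)}W_\beta\Big(2^{-\ell}t_{\beta,s}+\frac{t_{\beta,s}^2}{8SK_{h(\beta)}}\Big).$$

On $Z$ we have

$$c_\beta-\frac{\Delta_{h(\beta)}}4\le\frac{\partial a}{\partial x_\beta}\le c_\beta,\qquad 2^{-\ell}W_\beta\le\frac{\partial b}{\partial t_{\beta,s}}\le\frac{W_\beta}{2K_{h(\beta)}}, \tag{3.4}$$

and the lower bound for $b$ is strict when $t_{\beta,s}>0$.

We repeatedly use the following operation. If $x_\gamma>0$, descend from $\gamma$ through nodes with positive flow until no child has positive flow. To *withdraw $\epsilon$ at $\gamma$* is to subtract a small $\epsilon>0$ along this path. The result is again a flow. The quadratic costs and the tolls paid below $\gamma$ can only decrease. Hence, by (3.3), the quantity $a(x)-X(x){\cdot}t$ changes by at least

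$$-\epsilon\big(c_\gamma+\tfrac12\Delta_{h(\gamma)}-\text{toll at }\gamma\big). \tag{3.5}$$

Call a flow *optimal for $t$* if it maximizes $a(x)-X(x){\cdot}t$ among the flows of the same value.

**Lemma 3.1** (structure of optimal flows). *Let $x$ be optimal for $t\ge0$.*

(a) *If $t_{\beta,s}=0$, then $X_{\beta,s'}(x)=0$ for all $s'>s$.*

(b) *If the last gate of $\beta$ has toll zero, then $\sum_sX_{\beta,s}(x)=x_\beta$.*

(c) *If $\sum_ix_{(\beta,s,i)}>2^{-\ell}W_\beta$, where $\beta$ may be the root, then one of these children, $\gamma$, satisfies*

$$x_\gamma=W_\gamma\quad\text{and}\quad\sum_ix_{(\beta,s,i)}<4W_\gamma.$$

**Proof.** Let $\gamma,\gamma'$ be siblings of height $d$ with $c_{\gamma'}>c_\gamma$, and suppose the toll at $\gamma'$ is at most the toll at $\gamma$. We claim that

$$x_\gamma>0\quad\Longrightarrow\quad x_{\gamma'}=W_{\gamma'}. \tag{3.6}$$

Otherwise, withdraw $\epsilon$ at $\gamma$ and add $\epsilon$ to the single entry $x_{\gamma'}$. This gives a flow of the same value. By (3.4) and (3.5), the gain is at least $\epsilon\Delta_d(1-\frac14-\frac12)>0$, a contradiction.

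(a) Positive traffic at a later gate would, by (3.6), saturate $(\beta,s,0)$. This node has capacity $W_\beta$, so the children of $\beta$ would carry more than $W_\beta$.

(b) If the sum were less than $x_\beta$, we could increase the entry at $(\beta,K_{h(\beta)},0)$. It pays no toll, and its marginal reward is positive by (3.4).

(c) Let $i$ be the least index with $x_{(\beta,s,i)}>0$. The hypothesis forces $i<\ell$. By (3.6), $\gamma=(\beta,s,i+1)$ is saturated, and the sum is less than $2^{1-i}W_\beta=4W_\gamma$. $\square$

**Time stamps.** We next assign to each gate a time before which its toll will be shown to vanish. Let $\theta_0=0$, $\theta_d=K_d(\theta_{d-1}+1)$ and $\theta=\theta_D$. The children of the root have *start time* 0. If $\beta$ has height $d\in[1,D]$ and start time $\tau$, then

- the gate $(\beta,s)$ has *stamp* $\tau+s(\theta_{d-1}+1)$;
- the children $(\beta,s,i)$ have start time $\tau+(s-1)(\theta_{d-1}+1)$.

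All stamps lie in $[1,\theta]$, and the last gate of each child of the root has stamp $\theta$. If $d\ge2$, the stamp of the last gate of $(\beta,s,i)$ is one less than the stamp of $(\beta,s)$. Since $\prod_{d<D}\Delta_d=\Delta/\Delta_0$, (3.2) gives

$$\theta\ge\prod_{d=1}^DK_d\ge\frac{\Delta}{\Lambda^{D+2}}=\frac{\sqrt\sigma}{\Lambda^{D+4}}. \tag{3.7}$$

For $z=(x,t)$ and $z'=(x',t')$, define the bilinear form

$$B(z,z')=A\,w(x)w(x')+X(x){\cdot}t'.$$

**Lemma 3.2** (delay of the tolls). *Let $z^-,z^+\in Z$, and let $x$ be the flow in $z^-$. Let $z'=(x',t')$ maximize*

$$\Psi(z')=B(z^-,z')-b(t')+\rho\big(a(x')-B(z',z^+)\big) \tag{3.8}$$

*over $Z$.*

(a) *If $x=0$, then $z'=0$.*

(b) *Let $k\ge0$ be an integer. Suppose $x$ is optimal for a toll vector $t$ that vanishes at all stamps greater than $k$. Then $t'$ vanishes at all stamps greater than $k+1$. If $k<\theta$, then also $x'=0$.*

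**Proof.** Lowering a positive toll is feasible, so (3.4) gives

$$t'_{\beta,s}>0\quad\Longrightarrow\quad X_{\beta,s}(x)>2^{-\ell}W_\beta. \tag{3.9}$$

If $x'\ne0$, we can withdraw $\epsilon$ from $x'$ at a child of the root, whose reward is at most $-\Delta$. By (3.5), this changes $\Psi$ by at least

$$\epsilon\big(\tfrac12\rho\Delta-Aw(x)\big). \tag{3.10}$$

This cannot be positive, and therefore

$$x'\ne0\quad\Longrightarrow\quad w(x)\ge1/(4\Delta)>2^{-\ell}. \tag{3.11}$$

Part (a) follows from (3.9) and (3.11).

For (b), suppose that $t'_{\beta,s}>0$ at a gate with stamp at least $k+2$.

*Case 1: $h(\beta)=1$.* The leaves $(\beta,s,i)$ have a common start time, which is at least $k+1$ and hence positive. So some gate $(\beta',s')$ on the way to these leaves has $s'\ge2$. Take the lowest such gate. The start time of the leaves equals the stamp of $(\beta',s'-1)$, so $t_{\beta',s'-1}=0$. By Lemma 3.1(a), no flow passes $(\beta',s')$. Thus $X_{\beta,s}(x)=0$, contrary to (3.9).

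*Case 2: $h(\beta)\ge2$.* By (3.9) and Lemma 3.1(c), there is a saturated child $\gamma=(\beta,s,i)$ with $X_{\beta,s}(x)<4W_\gamma$. Its last gate has stamp at least $k+1$, so $t$ vanishes there. By Lemma 3.1(b), the gates of $\gamma$ carry total traffic $W_\gamma$.

Lower $t'_{\beta,s}$ by $\epsilon$ and raise every $t'_{\gamma,s'}$ by $8\epsilon$. A path passes at most one gate of $\gamma$, and if it does, it also passes $(\beta,s)$. So the load does not increase. By (3.4), the gain in $\Psi$ is at least

$$8\epsilon\big(W_\gamma-\tfrac12W_\gamma\big)-\epsilon X_{\beta,s}(x)>0,$$

again a contradiction. This proves the assertion about $t'$.

Finally, suppose $k<\theta$ and $x'\ne0$. By (3.11) and Lemma 3.1(c), some child $\gamma$ of the root is saturated in $x$ and has $w(x)<4W_\gamma$. Its last gate has stamp $\theta>k$, so its gates carry total traffic $W_\gamma$.

Withdraw $\epsilon$ from $x'$ at a child of the root, and raise every $t'_{\gamma,s'}$ by $8A\epsilon$. The load grows by at most $A\epsilon$, so the new point lies in $Z$. By (3.4) and (3.10), the gain is at least $A\epsilon(4W_\gamma-w(x))>0$, which is impossible. $\square$

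## 4. The Lower Bound for ELQP.

Take $J\ge3$ blocks $z_j=(x^j,t^j)\in Z$. Let $u$ consist of the odd blocks and $v$ of the even blocks, so that $U$ and $V$ are products of copies of $Z$. Define

$$L(u,v)=\sum_{j=1}^J(-\rho)^j\big(B(z_{j-1},z_j)+\rho\,a(x^j)-b(t^j)\big), \tag{4.1}$$

with the conventions $B(z_0,z_1)=Aw(x^1)$ and $z_{J+1}=0$. The starting points are $u^0=0$ and $v^0=0$.

The terms containing $z_j$ add up to $(-\rho)^j\Psi_j(z_j)$, where $\Psi_j$ is (3.8) with $z^\pm=z_{j\pm1}$. Consequently, both $F$ and $G$ are computed by maximizing $\Psi_j$ over $Z$ separately in each block. In particular, the flow in block $j$ of a best response is optimal for the opponent's tolls $t^{j+1}$.

**Lemma 4.1** (size of the coupling). *After a diagonal change of variables, (4.1) has the form (1.2).*

**Proof.** Put

$$|x|^2=\sum_{\beta\neq o}\frac{\Delta_{h(\beta)}x_\beta^2}{4W_\beta},\qquad |t|^2=\sum_{(\beta,s)}\frac{W_\beta t_{\beta,s}^2}{4SK_{h(\beta)}},\qquad |z|^2=|x|^2+|t|^2.$$

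Scale block $j$ so that its squared Euclidean norm is

$$n_j^2=\rho^j\big(\rho|x^j|^2+|t^j|^2\big)\ge\rho^{j+1}|z_j|^2.$$

The pure quadratic terms then become $\frac12\|u\|^2-\frac12\|v\|^2$. It remains to bound $R$.

Since $\sum_iW_{(\beta,s,i)}\le2W_\beta$, the Cauchy–Schwarz inequality gives $w(x)^2\le8|x|^2/\Delta$. Applied gate by gate, it also gives

$$\big(X(x){\cdot}t\big)^2\le\max_{1\le d\le D}\frac{32SK_d}{\Delta_{d-1}}\,|x|^2|t|^2\le8S|x|^2|t|^2.$$

Therefore

$$|B(z,z')|\le\big(8+4\cdot8^{D/2}\big)\Delta|z||z'|\le8\ell^{3/2}\Delta|z||z'|.$$

It follows that

$$|v{\cdot}Ru|\le8\ell^{3/2}\Delta\rho^{-1/2}\sum_{j\ge2}n_{j-1}n_j\le23\,\ell^{3/2}\Delta\|u\|\|v\|\le\sqrt\sigma\,\|u\|\|v\|.\qquad\square$$

This change of variables affects neither errors nor reachability, so we keep the original coordinates.

**Lemma 4.2** (error of a truncated point). *In problem (4.1), $f(0)-g(0)\le A$. Let $m\ge1$ be an integer with $\rho^{J-m}\le\frac12$. If all blocks of index at least $m$ vanish in a point $z$ of $U$ or $V$, then*

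$$e(z)\ge\tfrac3{16}A\rho^{m+1}.$$

**Proof.** Lemma 3.2(a) with $z^\pm=0$ shows that $\rho a-b\le0$ on $Z$. Hence $f(0)=0$ and $g(0)\ge-A$.

Next we identify the saddle point. Let $(\bar x,\bar t)$ be a saddle point of

$$a(x)-X(x){\cdot}t+b(t),$$

maximized over flows of value 1 and minimized over $t\ge0$. It exists because this function is strongly concave-convex [14, Theorem 37.6].

If $\bar t_{\beta,s}>0$, then this gate has positive traffic. A withdrawal at one of its nodes preserves the value of the flow, so (3.5) implies $\bar t_{\beta,s}\le\Delta$. Thus $\operatorname{load}(\bar t)\le\Delta\le A$.

Set $(\bar x^j,\bar t^{j+1})=(\bar x,\bar t)$ for $1\le j<J$ and $\bar t^1=0$. Let $\bar x^J$ maximize $a$ over flows of value 1. All blocks $\bar z_j=(\bar x^j,\bar t^j)$ lie in $Z$. We claim that, when the neighboring blocks are $\bar z_{j\pm1}$,

$$\Psi_j(\bar z_j)-\Psi_j(x,t)\ge\tfrac34\Lambda\Delta\big(1-w(x)\big)\qquad\text{for all }(x,t)\in Z. \tag{4.2}$$

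To see this, add $1-w(x)$ to the entry $x_{(o,1,0)}$. This produces a flow of value 1 and changes no traffic. The terms of $\Psi_j$ containing $A$ grow at rate at least $A(1-\rho)=\Lambda\Delta$. The function $a$ falls at rate at most $(\ell+\frac54)\Delta\le\frac14\Lambda\Delta$. Replacing the resulting flow by $\bar x^j$, and $t$ by $\bar t^j$, cannot decrease $\Psi_j$. This proves (4.2).

By (4.2), the blocks $\bar z_j$ form the saddle point $(\bar u,\bar v)$. For a primal point $u$ as in the statement,

$$e(u)\ge L(u,\bar v)-L(\bar u,\bar v)\ge\tfrac34\Lambda\Delta\sum_{\substack{m\le j\le J\\ j\text{ odd}}}\rho^j\ge\tfrac34\Lambda\Delta\,\frac{\rho^{m+1}-\rho^{J+1}}{1-\rho^2}\ge\tfrac3{16}A\rho^{m+1}.$$

For a dual point, sum over even $j$ instead. $\square$

**Lemma 4.3** (progress along the chain). *If a point of problem (4.1) is reached by at most $N$ steps and $r$ restarts, then all its blocks of index greater than $3+r+2N/(\theta+1)$ vanish.*

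**Proof.** For $j\ge2$ and $0\le k\le\theta$, let $E(j,k)$ be the following subspace of the primal space (for odd $j$) or the dual space (for even $j$):

- all blocks of index greater than $j$ vanish;
- $x^j=0$;
- $t^j$ vanishes at all stamps greater than $k$.

For $j>J$ these conditions are empty. Write $E(j,\theta+1)=E(j+2,0)$. The subspaces increase with $k$, and $E(j,0)$ consists of the points whose blocks of index at least $j$ vanish.

Let $z\in E(j,k)$ be feasible, with $k\le\theta$. By Lemma 3.2(a), its best response lies in $E(j+1,0)$, and hence $T(z)\in E(j+2,0)$. The flow in block $j-1$ of that best response is optimal for the tolls $t^j$ of $z$. So for $k<\theta$, Lemma 3.2(b) gives $T(z)\in E(j,k+1)$. The same inclusion holds for $k=\theta$ by our convention.

Thus a step takes feasible subsets of $E(j,k)$ into $E(j,k+1)$, and a restart takes them into $E(j+1,0)$. The number $j+2k/(\theta+1)$ grows by $2/(\theta+1)$ in a step and by at most 1 in a restart. Initially it is at most 3, since $u^0\in E(3,0)$ and $v^0\in E(2,0)$. $\square$

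Define

$$\omega(\sigma)=4^{(\log_2\log_2\sigma)^2},$$

and note that $\omega(\sigma)=\sigma^{o(1)}$.

**Theorem 4.4** (lower bound for ELQP). *There is an absolute constant $\sigma_0$ with the following property. For every $\sigma\ge\sigma_0$ and every integer $N\ge1$, there are a problem (1.2) and a nonoptimal starting pair $(u^0,v^0)$ such that every $N$-reachable point $z$, primal or dual, satisfies*

$$e(z)\ge\frac1{16}\exp\Big(-\frac{\omega(\sigma)N}{\sigma}\Big)\big(f(u^0)-g(v^0)\big). \tag{4.3}$$

**Proof.** Let $m=\lfloor4+10N\Lambda^{D+4}/\sqrt\sigma\rfloor$, and choose $J$ with $\rho^{J-m}\le\frac12$. Form the direct sum of problem (4.1) and the problem of Proposition 2.2 with $e_0=A/2$. By Lemma 4.1, it has the form (1.2). By Lemma 4.2, its initial gap lies between $A$ and $2A$.

Best responses act separately on the two summands, and the errors add. Suppose $z$ is reached with at most $N$ steps and $r$ restarts. Then each of its two components is reached by the same sequence of operations in its own summand.

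If $r\ge8N/\sqrt\sigma$, Proposition 2.2 gives $e(z)\ge A/2$, and (4.3) holds.

Otherwise, by (3.7),

$$3+r+\frac{2N}{\theta+1}\le3+\frac{10N\Lambda^{D+4}}{\sqrt\sigma}<m.$$

Now apply Lemmas 4.3 and 4.2. Using $\rho^5\ge\frac23$ and $\rho\ge\exp(-2\Lambda^3/\sqrt\sigma)$, we obtain

$$e(z)\ge\tfrac3{16}A\rho^{m+1}\ge\tfrac18A\exp\big(-20\Lambda^{D+7}N/\sigma\big).$$

Since $D\le\log_2\ell$, we have $\log_2(20\Lambda^{D+7})\le(1+o(1))(\log_2\log_2\sigma)^2$. Hence $20\Lambda^{D+7}\le\omega(\sigma)$ for large $\sigma$. $\square$

A method covered by Definition 2.1 therefore needs at least

$$\frac{\sigma}{\omega(\sigma)}\ln\frac1{16\varepsilon}$$

steps to guarantee that the gap is reduced by the factor $\varepsilon$. Likewise, a guarantee of the form $C(\sigma)\,\zeta^N$ for the relative gap requires $\zeta\ge\exp(-\omega(\sigma)/\sigma)$, whatever the constant $C(\sigma)$ is. Together with Theorem 1.1, this shows that the best exponent of $\sigma$ in the class is exactly 1.

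The result is asymptotic, since $\omega(\sigma)$ is smaller than $\sqrt\sigma$ only for very large $\sigma$. We do not know whether $\omega$ can be replaced by a constant.

## 5. The Exact Order for General Saddle Functions.

With nonlinear coupling and without restarts, the factor $\omega$ can be removed. The restriction to affine combinations can be dropped as well. The example borrows an idea from the nonconvex chain of Carmon, Duchi, Hinder and Sidford [13]: some partial derivative stays large until the end of the chain is reached. Here that derivative drives the double response to a distant region, in which the nonlinear terms no longer depend on the unexplored coordinates.

Let $\sigma\ge10^6$. In this section put $\kappa=\sigma/7200$ and $\rho=1-8/\kappa$. For $u\in\mathbb R^J$, let $m_1=0$ and

$$m_j(u)=\max\Big\{0,\ 2-16u_{j-1},\ \max_{i<j}|u_i|/\kappa\Big\}\qquad(2\le j\le J).$$

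Let $\mu_j$ be the convolution of $m_j$ with a smooth even probability density supported in $[-\frac1{128},\frac1{128}]^J$. Then $\mu_j$ is smooth and convex, depends only on $u_1,\dots,u_{j-1}$, and satisfies

$$m_j\le\mu_j\le m_j+\tfrac18,\qquad -16\le\partial_{j-1}\mu_j\le1/\kappa,\qquad|\partial_i\mu_j|\le1/\kappa\quad(i<j-1). \tag{5.1}$$

On $U=\mathbb R^J$ and $V=[0,1]^J\times\mathbb R^J$, with $v=(y,z)$, define

$$L(u,v)=\sum_{j=1}^J\rho^j\Big(\frac{u_j^2}{48\kappa}-u_j+z_ju_j-\frac{z_j^2}2+y_j\big(u_j+\mu_j(u)\big)-\frac{y_j^2}2\Big). \tag{5.2}$$

In the scaled coordinates $\rho^{j/2}(u_j,y_j,z_j)$ we may take $\lambda_U=1/(24\kappa)$ and $\lambda_V=1$. The mixed Hessian consists of the blocks $I$ and $I+\Xi$, where $\Xi_{ji}=\rho^{(j-i)/2}\partial_i\mu_j$. Summing over the subdiagonals gives

$$\|\Xi\|\le16+\frac1{\kappa(1-\sqrt\rho)}\le16.25.$$

So we may take $M^2=300$, and (1.1) holds in the scaled coordinates.

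In the original coordinates, $F(u)$ has $z=u$, and $y_j$ is the projection of $u_j+\mu_j(u)$ onto $[0,1]$. With this $y$,

$$\rho^{-i}\frac{\partial}{\partial x_i}L\big(x,F(u)\big)=\frac{x_i}{24\kappa}+(u_i+y_i-1)+\sum_{j>i}\rho^{j-i}y_j\,\partial_i\mu_j(x). \tag{5.3}$$

By (5.1), the last sum lies in $[-16-\frac18,\frac18]$.

**Lemma 5.1** (bounded responses). *Suppose that for every $i\le k$, expression (5.3) vanishes and $|x_i|\le3\kappa$. Then $u_i\ge\frac18$ for every $i\le k$.*

**Proof.** For $i\le k$, the hypotheses give

$$-\tfrac14\le u_i+y_i-1\le16.25. \tag{5.4}$$

Hence $|u_i|\le17.25\le\kappa/8$. Suppose $i\le k$ is the first index with $u_i<\frac18$. Then $m_i(u)\le\frac18$, so $\mu_i(u)\le\frac14$ and $y_i\le\frac38$. Thus $u_i+y_i-1<-\frac12$, contrary to (5.4). $\square$

Let $E_k$ be the span of the first $k$ coordinate vectors, with $E_0=\{0\}$.

**Lemma 5.2** (one coordinate per double response).

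(a) *$T(E_k)\subset E_{k+1}$ for $0\le k<J$.*

(b) *If $\rho^{J-N}\le\frac12$, then $e(u)\ge\rho^Ne(0)/768>0$ for all $u\in E_N$.*

**Proof.** (a) Let $u\in E_k$, and let $x$ minimize $L(\cdot,F(u))$ on $E_{k+1}$. Since $u_{k+1}=0$, Lemma 5.1 provides an index $i\le k+1$ with $|x_i|>3\kappa$.

Consider $j\ge k+2$ and $\|x'-x\|_\infty\le\frac1{64}$. The term $|x_i'|/\kappa$ in $m_j(x')$ exceeds $2.9$, while every term involving a coordinate of index at least $k+2$ is at most $2.25$. Therefore $\partial_l\mu_j(x)=0$ whenever $j>l\ge k+2$.

For $l\ge k+2$ we also have $x_l=u_l=0$ and $\mu_l(u)\ge2$, so $y_l=1$. Thus (5.3) vanishes in every coordinate, and $T(u)=x$.

(b) At $x=u=\bar u$, (5.3) vanishes for all $i$. This implies $|\bar u_i|\le18\le3\kappa$, so Lemma 5.1 gives $\bar u_i\ge\frac18$ for all $i$. Now

$$f(u)=\sum_j\rho^j\Big(\frac{u_j^2}{48\kappa}+\frac{u_j^2}2-u_j+\eta\big(u_j+\mu_j(u)\big)\Big),\qquad\eta(s)=\max_{0\le y\le1}\big(ys-\tfrac12y^2\big).$$

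The function $\eta$ is convex and nondecreasing, and $0\le\eta(s)\le\max\{s,0\}$. By strong convexity, for $u\in E_N$,

$$e(u)\ge\tfrac12\sum_j\rho^j(u_j-\bar u_j)^2\ge\tfrac1{128}\sum_{j>N}\rho^j\ge\tfrac1{256}\rho^N\sum_j\rho^j.$$

On the other hand, $f(0)\le\frac{17}8\sum\rho^j$ and $f(\bar u)\ge-\frac12\sum\rho^j$. Hence $0<e(0)\le3\sum\rho^j$. $\square$

**Theorem 5.3** (exact order without restarts). *Let $\sigma\ge10^6$ and $N\ge1$. Consider a deterministic method that makes $N$ adaptive queries at arbitrary primal points $u$, and then outputs a point $\hat u$. Suppose that it is given $U$, $V$ and the constants in (1.1), and otherwise learns about $L$ only through the values*

$$F(u),\quad G(F(u)),\quad f(u),\quad g(F(u))$$

*at its queries. Then there is a $C^\infty$ problem satisfying (1.1), with $U$ a whole Euclidean space, for which*

$$e(\hat u)\ge\frac1{768}\Big(1-\frac{57600}{\sigma}\Big)^Ne(0)>0.$$

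**Proof.** Choose $J$ with $\rho^{J-N}\le\frac12$, and write (5.2) in its scaled coordinates. For a matrix $Q$ with orthonormal columns $q_1,\dots,q_J\in\mathbb R^{J+N+1}$, put

$$L_Q(u,v)=L(Q^{\top}u,v)+\frac1{48\kappa}\|u-QQ^{\top}u\|^2.$$

This satisfies (1.1) with the same constants. Its double response is $Q\,T(Q^\top u)$. Its error at $u$ is at least the error of $Q^\top u$ in (5.2), with equality at $u=0$.

Let $u^1,\dots,u^N$ be the queries and $u^{N+1}=\hat u$. Choose the columns as the method runs, taking $q_k$ orthogonal to the earlier columns and to $u^1,\dots,u^{\min\{k,N+1\}}$. Then $Q^\top u^k\in E_{k-1}$.

By Lemma 5.2(a), the answers to the $k$th query depend only on $u^k$ and $q_1,\dots,q_k$. They are therefore consistent with all later choices of columns. Finally $Q^\top\hat u\in E_N$, and Lemma 5.2(b) applies. $\square$

The fixed-step iteration of Theorem 1.1 is a method of this kind. Hence, for $\sigma\ge10^6$ and $\varepsilon\le10^{-3}$, the worst-case number of such queries needed to reduce the primal error by the factor $\varepsilon$ is $\Theta(\sigma\log(1/\varepsilon))$. In this model the primal half of PDSD is optimal up to an absolute constant.
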